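# A short proof of the Laurent–Ludeña–Prieur oracle inequality for linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Laurent, Ludeña and Prieur proved a non asymptotic $\mathbb L_p$ oracle inequality for a model selection estimator of a linear functional. We derive it from a triangle inequality in which the penalties cancel, followed by one Gaussian integral. No deviation inequality is needed. The weights are arbitrary, and the collection of models may be infinite and non nested. The resulting bound is slightly stronger than the original: it holds for every reference model, its constants are explicit, and it has one term fewer.

## 1. Introduction

Let $s$ be an unknown element of a separable Hilbert space $(\mathbb H,\langle\cdot,\cdot\rangle)$, observed through

$$Y(t)=\langle s,t\rangle+\frac{\sigma}{\sqrt n}L(t),\qquad t\in\mathbb H, \tag{1.1}$$

where $L$ is a centered Gaussian process with $\operatorname{Cov}(L(t),L(u))=\langle t,u\rangle$. The quantity to be estimated is $T(s)$, for a known linear functional $T$. Each model $S_m\subset\mathbb H$ in a given collection provides an estimator $T(\hat s_m)$, and the index $m$ has to be chosen from the data.

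Choosing it by pairwise comparisons goes back to Lepski [10]. Birgé [2] related this idea to the model selection theory of Barron, Birgé and Massart [1]. Laurent, Ludeña and Prieur [9] select an index $\hat m$ by a criterion that combines comparison thresholds $H(j,m)$ with a penalty $\mathrm{pen}(m)$, the two being tuned independently. Their main result [9, Theorem 1] bounds the risk in terms of an oracle index $m^*$. Its proof starts from a deviation lemma for the criterion and establishes separate tail bounds on $\{\hat m\le m^*\}$ and $\{\hat m>m^*\}$. These are merged and integrated, and the risk of $T(\hat s_{m^*})$ is then bounded on its own. Butucea and Comte [3] carried the method over to deconvolution. Spokoiny and Willrich [11] use pairwise thresholds in a different selection rule.

Short arguments are known for the related rules of Goldenshluger and Lepski [5, 6]. In [6], the loss is bounded pathwise through an auxiliary estimator, and the randomness is collected in a supremum of positive parts. We borrow this scheme. The versions closest to our problem are due to Comte and Johannes [4, Lemma 2.1], Johannes and Schenk [7, Lemma 3.2] and Lacour and Massart [8, Proposition 1]. In all three, the threshold in a comparison equals the penalty of the more complex estimator, and the penalty is monotone. Neither property is assumed in [9], so these results do not give its theorem.

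The point of this note is a choice of intermediate quantities that makes both assumptions unnecessary. Given a reference index $m$, the argument of [7] goes from $T(\hat s_{\hat m})$ to $T(\hat s_m)$ through the smaller of the two indices. We go through the larger one, $k=\max(\hat m,m)$, and end at the mean $T(s_m)$ of $T(\hat s_m)$:

$$T(\hat s_{\hat m})\ \longrightarrow\ T(\hat s_k)\ \longrightarrow\ T(s_k)\ \longrightarrow\ T(s_m). \tag{1.2}$$

Each step is then bounded by a definition. We have not seen the theorem proved in this way before.

Section 2 recalls the procedure and states the theorem. Section 3 illustrates it on pointwise estimation, and Section 4 contains the proofs.

## 2. Main results

### 2.1. The framework

Let $\mathcal M$ be a nonempty subset of $\mathbb N$, finite or not. All model indices below range over $\mathcal M$. Let $(S_m)$ be finite dimensional subspaces of $\mathbb H$, and let the domain of $T$ contain $s$ and every $S_m$. Given an orthonormal basis $(\phi_\lambda,\lambda\in\Lambda_m)$ of $S_m$, put

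$$s_m=\sum_{\lambda\in\Lambda_m}\langle s,\phi_\lambda\rangle\phi_\lambda,\qquad \hat s_m=\sum_{\lambda\in\Lambda_m}Y(\phi_\lambda)\phi_\lambda .$$

By linearity, the stochastic error of $T(\hat s_m)$ is

$$\xi_m=T(\hat s_m)-T(s_m)=\frac{\sigma}{\sqrt n}\sum_{\lambda\in\Lambda_m}T(\phi_\lambda)L(\phi_\lambda).$$

Writing $\sigma_m^2=\operatorname{Var}(\xi_m)$ and $\sigma_{j,m}^2=\operatorname{Var}(\xi_j-\xi_m)$, we have

$$\xi_m\sim\mathcal N(0,\sigma_m^2),\qquad \xi_j-\xi_m\sim\mathcal N(0,\sigma_{j,m}^2). \tag{2.1}$$

Nothing else about the model will be used. In particular, infinite dimensional spaces $S_m$ are covered whenever the estimators are defined and satisfy (2.1).

### 2.2. The estimation procedure

**Definition 1** (Laurent, Ludeña and Prieur [9]). *Given arbitrary nonnegative weights $(x_m)$ and $(x_{j,m})$, put*

$$\mathrm{pen}(m)=\sqrt{2x_m}\,\sigma_m,\qquad H(j,m)=\sqrt{2x_{j,m}}\,\sigma_{j,m}.$$

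*The empirical criterion and its deterministic counterpart are*

$$\widehat{\mathrm{Crit}}(m)=\sup_{j\ge m}\big[\,|T(\hat s_j)-T(\hat s_m)|-H(j,m)\big]+\mathrm{pen}(m),$$

$$\mathrm{Crit}(m)=\sup_{j\ge m}|T(s_j)-T(s_m)|+\mathrm{pen}(m).$$

*The selected index $\hat m$ is the least $m$ with $\widehat{\mathrm{Crit}}(m)\le\inf_j\widehat{\mathrm{Crit}}(j)+1/n$. The oracle index $m^*$ is the least $m$ with $\mathrm{Crit}(m)\le\inf_j\mathrm{Crit}(j)+1/n$.*

Since $H(m,m)=0$, both criteria take values in $[0,+\infty]$. Hence both indices exist, and $\hat m$ is measurable because $\mathcal M$ is countable.

**Theorem 1.** *Let $p\ge1$ and $\gamma_p=(\mathbb E|Z|^p)^{1/p}$, where $Z$ is standard normal. Put*

$$\Sigma_m=\sum_{j\ge m}\big(e^{-x_j}\sigma_j^p+e^{-x_{j,m}}\sigma_{j,m}^p\big).$$

*For every $m\in\mathcal M$,*

$$\big(\mathbb E|T(\hat s_{\hat m})-T(s)|^p\big)^{1/p}\le |T(s_m)-T(s)|+2\,\mathrm{Crit}(m)+\max_{j\le m}H(m,j)+2\gamma_p\Sigma_m^{1/p}+\frac1n. \tag{2.2}$$

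*In particular, with $C(p)=5^{p-1}2^p\max(1,\gamma_p^p)$,*

$$\begin{aligned}
\mathbb E|T(\hat s_{\hat m})-T(s)|^p\le C(p)\Big(&\mathrm{Crit}(m^*)^p+|T(s_{m^*})-T(s)|^p+\sigma_{m^*}^p+\max_{j\le m^*}H(m^*,j)^p\\
&+\sum_{j\in\mathcal M}e^{-x_j}\sigma_j^p+\sum_{j\ge m^*}e^{-x_{j,m^*}}\sigma_{j,m^*}^p+\frac1{n^p}\Big).
\end{aligned}\tag{2.3}$$

**Comments:**

- Inequality (2.3) is Theorem 1 of [9], with an explicit constant. By (2.2), the term $\sigma_{m^*}^p$ can be deleted, the first series can start at $m^*$, and $m^*$ can be replaced by any other index.
- If the argument of [4, 7] is transposed to Definition 1, it leaves the term $H(\hat m,m)$ when $\hat m>m$. In those papers this threshold is the penalty of $\hat m$, so the criterion absorbs it. Here the thresholds $H(j,m)$ with $j>m$ can be made arbitrarily large without increasing the right side of (2.2). The path (1.2) never produces this term.
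- Two ideas are kept from [9], where they appear inside tail bounds. The thresholds keep $\widehat{\mathrm{Crit}}(m)$ essentially below $\mathrm{Crit}(m)$, and the penalty pays for the stochastic error of a model that is too large.

## 3. Minimax results

Because $m$ is free in (2.2), rates of convergence follow by substituting a convenient index, with no study of $m^*$. We illustrate this on the example of [9, Corollary 3].

Let $\mathbb H=\mathbb L_2([0,1]^d)$ and $T(s)=s(u_0)$ for a fixed point $u_0$. Let $S_m$ consist of the functions that are constant on each cell of the partition of $[0,1]^d$ into dyadic cubes of side $2^{-m}$. For $n\ge2^d$, take $\mathcal M=\{1,\dots,d_n\}$ with $d_n=\lfloor\ln n/(d\ln2)\rfloor$, and choose the weights $x_j=x_{j,m}=\frac p2\ln(2^{jd})$.

**Corollary 1.** *Let $0<\alpha\le1$ and $Q>0$ satisfy $2^{2\alpha+d}\le nQ^2/(\sigma^2\ln n)\le n^{1+2\alpha/d}$. If $|s(u)-s(v)|\le Q\|u-v\|_\infty^\alpha$ for all $u,v$, then*

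$$\big(\mathbb E|\hat s_{\hat m}(u_0)-s(u_0)|^p\big)^{1/p}\le(10+3\sqrt p)\,Q^{\frac d{2\alpha+d}}\Big(\frac{\sigma^2\ln n}n\Big)^{\frac\alpha{2\alpha+d}}+2\gamma_p(2d_n)^{1/p}\frac\sigma{\sqrt n}+\frac1n .$$

## 4. Proofs

### 4.1. Proof of Theorem 1

Fix $m$. Let $R$ be the smallest element of $[0,+\infty]$ such that, for all $j\ge m$,

$$|\xi_j|\le\mathrm{pen}(j)+R\qquad\text{and}\qquad|\xi_j-\xi_m|\le H(j,m)+R. \tag{4.1}$$

The second condition gives $|T(\hat s_j)-T(\hat s_m)|-H(j,m)\le|T(s_j)-T(s_m)|+R$ for $j\ge m$. Hence

$$\widehat{\mathrm{Crit}}(\hat m)\le\widehat{\mathrm{Crit}}(m)+\frac1n\le\mathrm{Crit}(m)+R+\frac1n. \tag{4.2}$$

Let $k=\max(\hat m,m)$. The definitions of $\widehat{\mathrm{Crit}}(\hat m)$, $R$ and $\mathrm{Crit}(m)$ give, in this order,

$$\begin{aligned}
|T(\hat s_{\hat m})-T(\hat s_k)|&\le\widehat{\mathrm{Crit}}(\hat m)-\mathrm{pen}(\hat m)+H(k,\hat m),\\
|T(\hat s_k)-T(s_k)|&\le\mathrm{pen}(k)+R,\\
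|T(s_k)-T(s_m)|&\le\mathrm{Crit}(m)-\mathrm{pen}(m).
\end{aligned}$$

Add these three lines. Since $k$ is $\hat m$ or $m$, the term $\mathrm{pen}(k)$ cancels one of the subtracted penalties, and the other can be dropped. The term $H(k,\hat m)$ is zero unless $\hat m<m=k$, so it is at most $\max_{j\le m}H(m,j)$. With (4.2), we get

$$|T(\hat s_{\hat m})-T(s_m)|\le2\,\mathrm{Crit}(m)+\max_{j\le m}H(m,j)+2R+\frac1n. \tag{4.3}$$

It remains to bound $\mathbb ER^p$. The standard normal density $\varphi$ satisfies $\varphi(u+\sqrt{2x})\le e^{-x}\varphi(u)$ for $u,x\ge0$. Writing $a_+=\max(a,0)$, we obtain the classical estimate

$$\mathbb E\big(|Z|-\sqrt{2x}\big)_+^p=2\int_0^\infty u^p\varphi\big(u+\sqrt{2x}\big)\,du\le e^{-x}\gamma_p^p .$$

Now $R$ is the supremum over $j\ge m$ of the variables $(|\xi_j|-\mathrm{pen}(j))_+$ and $(|\xi_j-\xi_m|-H(j,m))_+$. Bounding the supremum of their $p$-th powers by the sum and using (2.1),

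$$\mathbb ER^p\le\sum_{j\ge m}\Big[\sigma_j^p\,\mathbb E\big(|Z|-\sqrt{2x_j}\big)_+^p+\sigma_{j,m}^p\,\mathbb E\big(|Z|-\sqrt{2x_{j,m}}\big)_+^p\Big]\le\gamma_p^p\,\Sigma_m .$$

Adding $|T(s_m)-T(s)|$ to (4.3) and taking $\mathbb L_p$ norms proves (2.2). For (2.3), take $m=m^*$ and use $(a_1+\dots+a_5)^p\le5^{p-1}(a_1^p+\dots+a_5^p)$. ∎

### 4.2. Proof of Corollary 1

Let $I_j$ be the cell of side $2^{-j}$ that contains $u_0$, so that $T(\hat s_j)=2^{jd}Y(\mathbf 1_{I_j})$. Then $\sigma_j^2=2^{jd}\sigma^2/n$. Since these cells are nested, $\sigma_{j,m}^2=\sigma_j^2-\sigma_m^2\le\sigma_j^2$ for $j\ge m$. With $\varepsilon^2=\sigma^2\ln(n)/n$, the choice of weights gives

$$\max_{j\le m}H(m,j)\le\mathrm{pen}(m)\le\sqrt p\,\varepsilon\,2^{md/2},\qquad\Sigma_m\le2d_n\Big(\frac\sigma{\sqrt n}\Big)^p .$$

As $T(s_j)$ is the average of $s$ over $I_j$, we have $|T(s_j)-T(s)|\le Q2^{-j\alpha}$, and so $\mathrm{Crit}(m)\le2Q2^{-m\alpha}+\mathrm{pen}(m)$. The first three terms on the right of (2.2) therefore add up to at most

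$$5Q2^{-m\alpha}+3\sqrt p\,\varepsilon\,2^{md/2}. \tag{4.4}$$

Put $N=(Q/\varepsilon)^{2/(2\alpha+d)}$. The hypothesis says that $2\le N\le n^{1/d}$, so some $m\in\mathcal M$ satisfies $N/2<2^m\le N$. Moreover

$$QN^{-\alpha}=\varepsilon N^{d/2}=Q^{\frac d{2\alpha+d}}\,\varepsilon^{\frac{2\alpha}{2\alpha+d}}.$$

For this $m$, the quantity (4.4) is at most $10+3\sqrt p$ times this common value, and (2.2) gives the result. ∎

## References

[1] Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301–413.

[2] Birgé, L. (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes Monogr. Ser.* **36**, 113–133.

[3] Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* **15**, 69–98.

[4] Comte, F. and Johannes, J. (2012). Adaptive functional linear regression. *Ann. Statist.* **40**, 2765–2797.

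[5] Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14**, 1150–1190.

[6] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–1632.

[7] Johannes, J. and Schenk, R. (2011). Adaptive estimation of linear functionals in functional linear models. arXiv:1112.2855.

[8] Lacour, C. and Massart, P. (2015). Minimal penalty for Goldenshluger–Lepski method. arXiv:1503.00946.

[9] Laurent, B., Ludeña, C. and Prieur, C. (2008). Adaptive estimation of linear functionals by model selection. *Electron. J. Statist.* **2**, 993–1020. arXiv:0710.1688.

[10] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

[11] Spokoiny, V. and Willrich, N. (2015). Bootstrap tuning in ordered model selection. arXiv:1507.05034.
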